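# A short proof of the Gamma approximation for the *k*-nearest neighbor distance when *k* = *o*(*n*)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kung, Lin and Kao (2012) stated that the rescaled distance from a point to its *k*-th nearest neighbor among *n* observations is asymptotically Gamma. We give a short proof by pointwise comparison of densities, with no appeal to a limit theorem or to Stirling's formula. We assume that the density is continuous and positive at the point and that *k* = *o*(*n*). The proof treats fixed and growing *k* together and gives approximation in total variation. The Gamma rate depends on *n* and tends to the rate of Kung et al. Examples show that neither this dependence nor the condition *k* = *o*(*n*) can be dropped. Under the same assumptions, and for orders at least 3, we recover their result that the last neighbor alone minimizes the asymptotic variance among linear combinations whose weights sum to one.

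*Keywords:* Density estimation; Gamma distribution; Nearest neighbor method; Total variation

## 1. Introduction

Nearest neighbor distances have served to estimate multivariate densities since Loftsgaarden and Quesenberry (1965). The estimate is inversely proportional to the volume of the smallest ball about a point that holds $k$ of the $n$ observations, so its behavior is governed by the law of that volume. Theorem 1 of Kung et al. (2012) asserts that this law is asymptotically Gamma when the density on $R^d$ is bounded and uniformly continuous, $k\to\infty$ and $k=O(n^{1/d})$. From it they deduce that the best linear combination of nearest neighbor estimates is its last term.

For fixed $k$, the Gamma limit is well known (e.g. Leonenko et al., 2008). It follows in a few lines from the Poisson limit of the binomial distribution, and this is the argument of Kung et al. However, that argument holds $k$ fixed, whereas their theorem lets it grow. For growing $k$, the usual method represents order statistics by exponential variables (Rényi, 1953; Biau et al., 2011), and then applies the central limit theorem and a linearization. Berlinet and Servien (2011) studied when the estimate has a limit law, and Falk (1989) obtained normal limits in total variation for such intermediate order statistics. For uniform samples, direct bounds on density ratios were given by Diaconis and Freedman (1987) and Dümbgen et al. (2021). These two papers are the closest to ours in method.

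Our proof needs only the formula for the density of an order statistic, the location of the maxima of two explicit functions, and Markov's inequality. Its first step is a weaker form of Corollary 7 of Dümbgen et al. (2021), for which a one-line recursion replaces estimates of factorials. Its second step passes from a uniform to a general density by unimodality. We have not seen these two arguments elsewhere. The saving concerns growing $k$; for fixed $k$ alone, the classical calculation is already as short.

We assume continuity and positivity of the density at one point, and $k=o(n)$. Positivity is implicit in Kung et al., since their Gamma rate is a multiple of the density there. For $d\ge2$, our range of $k$ contains theirs. Their statement needs two corrections. First, when $k$ grows, the Gamma rate must in general be adjusted by a factor tending to one. Second, for $d=1$ their range allows $k$ proportional to $n$, and the theorem can then fail. Section 2 contains the proofs, Section 3 gives the counterexamples, and Section 4 concludes.

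## 2. Probability density estimation

Let $\boldsymbol s_1,\dots,\boldsymbol s_n$ be independent with density $f$ on $R^d$, and fix $\boldsymbol s_0$. Write $D_{(1)}\le\dots\le D_{(n)}$ for the ordered distances $D_i=\|\boldsymbol s_i-\boldsymbol s_0\|$, and $C_d$ for the volume of the unit ball. Put

$$U_k=nD_{(k)}^d,\qquad f_0=f(\boldsymbol s_0),\qquad \lambda_0=C_df_0,\qquad \Lambda(t)=nP(nD_1^d\le t).$$

By polar coordinates, $\Lambda$ is the integral of

$$\Lambda'(t)=C_d\times\{\text{average of $f$ over the sphere of radius $(t/n)^{1/d}$ about }\boldsymbol s_0\}.\tag{1}$$

Let $G_k$ be the sum of the first $k$ terms of a sequence of independent standard exponential variables, so that $G_k/\lambda$ has the Gamma$(k,\lambda)$ law. The density of $G_k$ is $\gamma(x)=x^{k-1}e^{-x}/(k-1)!$ for $x\ge0$, and zero for $x<0$. It is unimodal with mode $k-1$.

**Theorem 1.** *Suppose that* (a) *$f$ is continuous at $\boldsymbol s_0$ with $f_0>0$, and* (b) *$k=o(n)$. For large $n$, define $u$ by $\Lambda(u)=k-1$, and put $\lambda_{n,k}=(k-1)/u$, with $\lambda_{n,1}=\lambda_0$. Then $\lambda_{n,k}\to\lambda_0$, and the total variation distance between the law of $U_k$ and* Gamma$(k,\lambda_{n,k})$ *tends to zero.*

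**Proof.** We use the fact that if $0\le a\le b$ and $\int b\le1$, then $\|b-a\|_1\le1-\int a$.

*Step 1.* For $0\le k<n$ and $0\le x\le n$, let

$$\rho_k(x)=e^x(1-x/n)^{n-k}\prod_{j=1}^k(1-j/n).$$

Its logarithmic derivative is $(k-x)/(n-x)$, so it is largest at $x=k$. Therefore

$$\rho_k(x)\le\rho_k(k)=\rho_{k-1}(k)\le\rho_{k-1}(k-1)\le\dots\le\rho_0(0)=1.\tag{2}$$

The order statistic $U_k$ has density $g=\binom{n-1}{k-1}(\Lambda/n)^{k-1}(1-\Lambda/n)^{n-k}\Lambda'$. Let $p=\Lambda'\,\gamma(\Lambda)$, whose integral is at most one. Then $(1-k/n)g=\rho_k(\Lambda)\,p\le p$, so $\|g-p\|_1\le2k/n$.

*Step 2.* Let $\tau=\sqrt{kn}$. Since $\tau/n\to0$, (1) shows that $\Lambda'\to\lambda_0$ uniformly on $[0,\tau]$. Since $k/\tau\to0$, it follows that $u<\tau$ for large $n$, and that $\lambda=\lambda_{n,k}\to\lambda_0$. Choose $\theta=\theta_n\to1$ with $\lambda/\theta\le\Lambda'\le\theta\lambda$ on $[0,\tau]$.

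The functions $\Lambda(t)$ and $\lambda t$ both equal $k-1$ at $t=u$. For $t\in[0,\tau]$, both therefore lie between the mode $k-1$ and $z(t)=k-1+\theta\lambda(t-u)$. By unimodality, $p$ and the Gamma$(k,\lambda)$ density $q(t)=\lambda\gamma(\lambda t)$ are both at least

$$h(t)=\theta^{-1}\lambda\,\gamma\{z(t)\}\,1_{[0,\tau]}(t).$$

As $z(0)\le0$ and $z(\tau)\ge\lambda\tau$, Markov's inequality gives

$$\int h\ \ge\ \theta^{-2}P(G_k\le\lambda\tau)\ \ge\ \theta^{-2}\{1-k/(\lambda\tau)\}\to1.$$

Hence $\|p-q\|_1\to0$, and so $\|g-q\|_1\to0$. □

Thus $U_k$ is approximated by $\{1+o(1)\}G_k/\lambda_0$, where the $o(1)$ term is not random. To see when that term can be omitted, let $q_0$ be the Gamma$(k,\lambda_0)$ density. Then

$$A=\int\sqrt{qq_0}=\left\{1-\frac{(\sqrt\lambda-\sqrt{\lambda_0})^2}{\lambda+\lambda_0}\right\}^k,\qquad 1-A\le\tfrac12\|q-q_0\|_1\le\sqrt{1-A^2}.$$

So $\lambda_0$ may replace $\lambda_{n,k}$ in Theorem 1 if and only if

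$$\sqrt k\,(\lambda_{n,k}-\lambda_0)\to0.\tag{3}$$

This always holds for fixed $k$.

Inequality (2) also gives the joint law. Write $X_j=\Lambda(U_j)$.

**Theorem 2.** *For every density $f$ and every $l<n$, the laws of $(X_1,\dots,X_l)$ and $(G_1,\dots,G_l)$ are within $l/n$ in total variation. If* (a) *holds and $k<l=o(n)$, then*

$$\sup_{t_1,t_2\ge0}\left|P(U_k\le t_1,U_l\le t_2)-P(G_k\le\lambda_{n,k}t_1,\ G_l\le\lambda_{n,l}t_2)\right|\to0.$$

**Proof.** On $0<x_1<\dots<x_l$, the vector $(G_1,\dots,G_l)$ has density $e^{-x_l}$. The $X_j$ are the order statistics of $n$ independent uniform variables on $(0,n)$. For $x_l<n$, the first $l$ of them have density

$$\frac{n!}{(n-l)!\,n^l}(1-x_l/n)^{n-l}=\frac{\rho_l(x_l)e^{-x_l}}{1-l/n}\le\frac{e^{-x_l}}{1-l/n}.\tag{4}$$

This proves the first claim.

Since $X_j$ has no atoms, the events $\{U_j\le t\}$ and $\{X_j\le\Lambda(t)\}$ agree almost surely. So $P(U_k\le t_1,U_l\le t_2)$ is within $l/n$ of $P\{G_k\le\Lambda(t_1),G_l\le\Lambda(t_2)\}$. Replacing $\Lambda(t_1)$ by $\lambda_{n,k}t_1$ changes the latter by at most $\|p-q\|_1\to0$. The same holds for the second coordinate. □

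For fixed $k<l$, the limit of $(U_k,U_l)$ is therefore $(G_k,G_l)/\lambda_0$. Its density is the one in Theorem 2 of Kung et al.

We turn to the estimates $U_k^*=(k-1)/(C_dU_k)$. Assume (a) and $3\le k\le l=o(n)$. Moments do not follow from convergence in distribution, so we compare $U_k^*/f_0$ directly with $M_k=(k-1)/X_k$.

As $X_k/n$ is Beta$(k,n-k+1)$, we have $EM_k=1$ and $EM_k^2=(k-1)(n-1)/\{(k-2)n\}\le2$. The density (4) depends only on $x_l$, so the substitution $x_j=r_jx_l$, $j<l$, shows that $M_k/M_l$ is independent of $M_l$. This ratio must then have mean one. Hence $E(M_kM_l)=EM_l^2$, that is,

$$\operatorname{cov}(M_k,M_l)=\operatorname{var}(M_l)=\frac{n-l+1}{n(l-2)}.\tag{5}$$

Behind (5) is the known sufficiency of the last distance when the density is constant (Dabrowski et al., 2006, Section 4.1; Woźniak and Kruszewski, 2013).

Now fix $\theta>1$. By (1), there is a $\delta>0$, not depending on $n$, such that $\theta^{-1}\le\Lambda'/\lambda_0\le\theta$ on $[0,\delta n]$. Define

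$$\psi(t)=\begin{cases}1/(\lambda_0t),&0<t\le\delta n,\\ c/\Lambda(t),&t>\delta n,\end{cases}\qquad N_k=(k-1)\psi(U_k),$$

where $c\in[\theta^{-1},\theta]$ makes $\psi$ continuous. If $U_k\le\delta n$, then $N_k=U_k^*/f_0$. Otherwise both lie in $[0,1]$ for large $n$. By (4) and $Ee^{G_l/2}=2^l$,

$$P(U_k>\delta n)\le P(X_l\ge\lambda_0\delta n/\theta)\le(1-l/n)^{-1}2^le^{-\lambda_0\delta n/(2\theta)}.$$

So the $L^2$ norm of $U_k^*/f_0-N_k$ is exponentially small in $n$, uniformly in $k\le l$. Moreover, $\theta^{-1}M_k\le N_k\le\theta M_k$. Letting $n\to\infty$ and then $\theta\downarrow1$ proves asymptotic unbiasedness.

**Corollary 1.** *If* (a) *holds and $l=o(n)$, then $EU_k^*\to f_0$, uniformly in $3\le k\le l$.*

For covariances we use Harris's inequality (Esary et al., 1967, Theorem 2.1): two square-integrable functions of independent real random variables, both nonincreasing in every variable, have nonnegative covariance. The way we apply it is a standard device for associated variables (e.g. Newman, 1980).

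On $(0,\delta n)$, the derivative $\psi'$ equals $(1/\Lambda)'$ times $\{\Lambda/(\lambda_0t)\}^2\lambda_0/\Lambda'$. Beyond $\delta n$, it equals $(1/\Lambda)'$ times $c$. Both factors lie in $[\theta^{-3},\theta^3]$. Hence $M_k$, $N_k$, $\theta^3M_k-N_k$ and $N_k-\theta^{-3}M_k$ are all nonincreasing in each $D_i$. Applying Harris's inequality to one argument of the covariance at a time gives

$$\theta^{-6}\operatorname{cov}(M_k,M_l)\le\operatorname{cov}(N_k,N_l)\le\theta^6\operatorname{cov}(M_k,M_l).$$

Since $EN_k^2\le2\theta^2$, the middle term differs from $\operatorname{cov}(U_k^*,U_l^*)/f_0^2$ by an exponentially small amount. As $\theta>1$ is arbitrary, (5) yields the next statement.

**Corollary 2.** *If* (a) *holds and $l=o(n)$, then $(l-2)\operatorname{cov}(U_k^*,U_l^*)\to f_0^2$, uniformly in $3\le k\le l$.*

Consider $S=\sum_j\omega_jU_{k_j}^*$, where $3\le k_1<\dots<k_m=l$ and $\sum_j\omega_j=1$. Put $v_j=f_0^2/(k_j-2)$. The asymptotic variance that Kung et al. minimize is the quadratic form

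$$\sum_{i,j}\omega_i\omega_jv_{\max(i,j)}=v_m+\sum_{j<m}(v_j-v_{j+1})(\omega_1+\dots+\omega_j)^2.\tag{6}$$

Every coefficient $v_j-v_{j+1}$ is positive, so the minimum can be read off without inverting a matrix. If $\sum_j|\omega_j|$ stays bounded, Corollary 2 also gives $\operatorname{cov}(S,U_l^*)=\{1+o(1)\}\operatorname{var}(U_l^*)$. The Cauchy–Schwarz inequality then compares the exact variances.

**Corollary 3.** *Suppose that* (a) *holds and $3\le k_1<\dots<k_m=o(n)$. Among all real weights with sum one, $(0,\dots,0,1)$ is the unique minimizer of* (6). *If the weights have sum one and $\sum_j|\omega_j|=O(1)$, then $ES\to f_0$ and $\liminf\operatorname{var}(S)/\operatorname{var}(U_{k_m}^*)\ge1$.*

Finally, Corollaries 1 and 2 show that both the bias and the variance vanish when $k$ grows.

**Corollary 4.** *If* (a) *holds, $k\to\infty$ and $k=o(n)$, then $U_k^*$ and $kU_k^*/(k-1)$ converge to $f_0$ in mean square.*

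## 3. Examples

Three examples relate Theorem 1 to the statement of Kung et al. For $k\ge2$, note that $\lambda_{n,k}/C_d$ is the average of $f$ over the ball about $\boldsymbol s_0$ of probability $(k-1)/n$. Under (a) and (b), the radius $r$ of this ball is of order $(k/n)^{1/d}$.

*The rate $\lambda_0$ suffices for smooth densities when $d\ge2$.* Let $f$ be positive and differentiable at $\boldsymbol s_0$, and let $k=O(n^{1/d})$. The linear part of $f$ averages to zero over the ball, so $\lambda_{n,k}-\lambda_0=o(r)$. Also $\sqrt k\,r=O\{n^{(2-d)/(2d^2)}\}=O(1)$. Hence (3) holds.

*The rate $\lambda_0$ can fail under uniform continuity.* In any dimension, take a bounded, uniformly continuous density equal to $f_0(1+\|\boldsymbol s-\boldsymbol s_0\|^{1/4})$ near $\boldsymbol s_0$, with $f_0>0$. Let $k=\lceil n^{1/(d+1)}\rceil$. The assumptions of Kung et al. hold. Here $r$ is of order $1/k$, so $\lambda_{n,k}-\lambda_0$ is of order $k^{-1/4}$. The means of Gamma$(k,\lambda_{n,k})$ and Gamma$(k,\lambda_0)$ then differ by order $k^{3/4}$, while their standard deviations are of order $k^{1/2}$. By Theorem 1 and Chebyshev's inequality, the largest difference between the distribution functions of $U_k$ and Gamma$(k,\lambda_0)$ tends to one.

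*For $d=1$, the condition $k=O(n)$ is not enough.* Let $\boldsymbol s_0=0$. Take a continuous density with $f(0)>0$ that puts mass $1/2$ on $|s|\le1$ and mass $1/2$ on $2\le|s|\le3$. For odd $n$ and $k=(n+1)/2$, the variable $U_k/n$ falls in $(0,1)$, $(1,2)$ and $(2,3)$ with probabilities $1/2$, $0$ and $1/2$. A unimodal density gives the middle interval at least the smaller of the two outer masses. So no sequence of Gamma laws, whatever their parameters, approximates the distribution function of $U_k$ uniformly.

## 4. Conclusion and future research

For a density that is continuous and positive at the point of interest, two pointwise comparisons give the Gamma approximation in total variation for every $k=o(n)$. Condition (3) determines exactly when the limiting rate $\lambda_0$ can be used.

The optimality in Corollary 3 concerns variance. It does not settle the choice of weights under mean squared error, where bias also matters (see Bhattacharya and Mack, 1987; Biau et al., 2011). We have also not compared the exact variances when the weights grow without bound. It would be useful to know what smoothness of $f$ that comparison requires.
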